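# Minimax Quantile Regression for Arbitrary Covariate Distributions via a Multiscale K-NN Fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile $K$-NN fused lasso attains the rate $n^{-1/d}$, up to logarithms, when the covariate density is bounded above and below on a deformed cube. We show that without the lower bound its risk can be of order at least $n^{-1/(d+1)}$ for every non-random choice of its two tuning parameters. We remove this obstruction by changing the graph. The new graph depends only on neighbor ranks, has $O(n\log n)$ edges on average, and needs no tuning. The resulting estimator satisfies an oracle inequality for every configuration of points in every metric space and arbitrary independent responses. For i.i.d. data in a separable metric space, suppose that the conditional density is bounded below near the quantile. Suppose also that the quantile function changes on average by $O(m^{-\beta})$ between a point and its nearest neighbor among $m$ others. Then the risk, in a truncated Huber-type loss, is $O\{(\log n/n)^{\beta}\}$ for $\beta<1/2$ and $O(n^{-1/2}\log^{3/2}n)$ for $\beta=1/2$. Both rates are minimax over this class, logarithms included. The case $\beta=1/d$ contains all functions of bounded variation on $\mathbb R^d$, $d\ge2$, under any bounded covariate density. A randomized prediction rule attains the same rates and has distribution-free coverage in finite samples.

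## 1. Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(X,Y)$, where $Y$ is real and $X$ has law $P$ on a separable metric space $(\mathcal X,d_{\mathcal X})$. For $\tau\in(0,1)$, we wish to estimate
$$f^*(x)=\inf\{t:\mathbb P(Y\le t\mid X=x)\ge\tau\},\qquad \theta_i^*=f^*(x_i).$$
Ye and Madrid Padilla (2021) proposed the quantile $K$-NN fused lasso, which minimizes
$$\mathcal L(\theta)+\lambda\|\nabla_K\theta\|_1,\qquad \mathcal L(\theta)=\sum_{i=1}^n\rho_\tau(y_i-\theta_i). \tag{1}$$
Here $\rho_\tau(t)=(\tau-1\{t\le0\})t$, and $\nabla_K$ is an oriented incidence matrix of the undirected $K$-NN graph $G_K$. For suitable $K$ and $\lambda$, they obtained the rate $n^{-1/d}\,\mathrm{poly}(\log n)$ in the loss
$$\Delta_n^2(\delta)=\frac1n\sum_{i=1}^n\min\{|\delta_i|,\delta_i^2\}.$$

Their theorem asks little of the errors and much of the covariates. The space must be bi-Lipschitz equivalent to $[0,1]^d$, and the density must be bounded away from zero and infinity. Yet nearest neighbor methods are attractive mainly when the geometry of the data is unknown. The authors note that their analysis says nothing once these conditions fail. They also report prediction intervals that undercover, and leave open how to correct them.

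This paper addresses both questions. We first show that the restriction on the covariates is real: without a lower bound on the density, (1) can lose a power of $n$. We then join each point to its $r$-th neighbor with a probability that decays like $r^{-3/2}$. On this graph the fused lasso with $\lambda=1/\log n$ is minimax, up to constants, over classes of discontinuous functions that are defined for every $\mathcal X$ and every $P$. It needs no knowledge of the dimension or the smoothness, and no moments of the errors. The same convex program gives prediction intervals with valid coverage.

The main technical step is Lemma 10. It shows that the noise is dominated by total variation along any sequence of graphs whose minimum degrees grow geometrically. No embedded grid, bound on maximum degrees, or notion of dimension is involved.

### 1.1 Previous Work

Quantile regression is due to Koenker and Bassett (1978). Rates for total variation denoising on grids were found by Hütter and Rigollet (2016) and Sadhanala et al. (2016). Madrid Padilla et al. (2020) transferred them to $K$-NN graphs by embedding a grid. With sub-Gaussian errors they obtained $n^{-1/d}\log^a n$ for $a>5/2+1/d$, and they also treated finite mixtures of regular manifolds. Hu et al. (2022) proved near-minimax rates for bounded functions of bounded variation on several geometric graphs. García Trillos and Murray (2017) proved consistency of a related classifier. All of these random design results require density lower bounds. The loss $\Delta_n^2$ comes from Madrid Padilla and Chatterjee (2022). More recent work gives pointwise formulas for the univariate quantile estimator (Ghoshal and Chatterjee, 2026) and for least squares on graphs (Chatterjee and Ghoshal, 2026).

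In general metric spaces the $K$-NN rule can be inconsistent (Cérou and Guyader, 2006), although other rules are universally consistent (Hanneke et al., 2021; Györfi and Weiss, 2021). Chaudhuri and Dasgupta (2014) and Györfi and Weiss (2021) obtain rates by measuring smoothness against the probability of balls. Their conditions are imposed at every point. Ours is an averaged analogue, which permits jumps. Local bandwidth selection (Lepski et al., 1997; Kpotufe and Garg, 2013) is another route to spatial adaptivity, and we do not claim that only the fused lasso can attain our rates.

We borrow several ideas. Random links drawn by rank appear in the small-world model of Liben-Nowell et al. (2005), with exponent $1$. Our edge sampling argument is that of Karger (1999). Tracking the mass of a diffusion above a level is in the spirit of Lovász and Simonovits (1990). The prediction rule, and the exchangeability argument behind its coverage, come from Gibbs et al. (2025). What is new in that part is a penalty for which this rule is also minimax.

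### 1.2 Outline of the Paper

Section 2 defines the estimator, and Section 3 covers computation and prediction. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2. Multiscale Quantile K-NN Fused Lasso

Throughout, $n\ge300$ and $K_0=\lceil48\log n\rceil$, so that $K_0\le n-1$. Let $r_i(j)$ be the rank of $x_j$ when the points other than $x_i$ are sorted by distance from $x_i$. Ties are broken by independent uniform marks attached to the observations. Put $r_{ij}=\min\{r_i(j),r_j(i)\}$, so that $G_K$ consists of the pairs with $r_{ij}\le K$. Define
$$p_{ij}=\min\{1,(K_0/r_{ij})^{3/2}\}.$$
The estimator is any measurable choice of
$$\hat\theta\in\operatorname*{arg\,min}_{\theta\in\mathbb R^n}\ \mathcal L(\theta)+J(\theta),\qquad J(\theta)=\frac1{\log n}\sum_{i<j}w_{ij}|\theta_i-\theta_j|. \tag{2}$$
In the *weighted version*, $w_{ij}=p_{ij}$. In the *sampled version*, the $w_{ij}$ are independent Bernoulli$(p_{ij})$ variables, drawn independently of the responses given the ranks. Our results hold for both versions unless stated otherwise.

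### 2.1 Comparison with the Quantile K-NN Fused Lasso

The sampled version is the program (1) on a different unweighted graph. This graph contains $G_{K_0}$, and its expected number of edges is at most
$$n\sum_{r\ge1}\min\{1,(K_0/r)^{3/2}\}\le3nK_0.$$

The exponent has a simple heuristic explanation. A well separated cluster of $k>K$ points may have no edge to the rest of $G_K$. No value of $\lambda$ then removes the noise in its overall level. The sum of the scores over such a cluster is at most of order $\sqrt{k\log n}$. In (2), the penalty on the edges leaving it is at least of order $(k/\log n)\sum_{k\le r<2k}(K_0/r)^{3/2}\asymp\sqrt{k\log n}$. The two quantities balance at all scales at once.

## 3. Computation and Prediction

The ranks can be computed in $O(n^2\log n)$ operations. Problem (2) is a linear program, and the ADMM algorithm of Ye and Madrid Padilla (2021) applies to the sampled version without change. There is no model selection step.

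To predict at a new covariate $X=x_{n+1}$, build the penalty $J^+$ as in (2) from $x_1,\dots,x_{n+1}$. Define the convex function
$$\Phi(a)=\min\Big\{\sum_{i=1}^n\rho_\tau(y_i-\theta_i)+J^+(\theta):\ \theta\in\mathbb R^{n+1},\ \theta_{n+1}=a\Big\}.$$
Draw an independent $U$, uniform on $(\tau-1,\tau)$, and set
$$\hat q_\tau=\sup\{a:\Phi'_-(a)<U\}\in[-\infty,\infty], \tag{3}$$
where $\Phi'_-$ is the left derivative. When finite, $\hat q_\tau$ minimizes $\Phi(a)-Ua$. Each prediction therefore costs one linear program of the same size as (2).

## 4. Theoretical Analysis

We write $F_i$ for the distribution function of $y_i$ given the covariates. The expected excess check loss is
$$M(\theta)=\sum_{i=1}^n\int_{\theta_i^*}^{\theta_i}\{F_i(t)-\tau\}\,dt\ \ge0 .$$
We also use $D_n^2(\delta)=n^{-1}\sum_i\min\{1,\delta_i^2\}$, which is at most $\min\{1,\Delta_n^2(\delta)\}$. Rates are proved for the larger of these two losses and lower bounds for the smaller. The constants $c$ and $C$ may change from line to line.

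**Assumption 1.** There are $\underline f>0$ and $b\in(0,1]$ such that, for $P$-almost every $x$, the law of $Y$ given $X=x$ has a density that is at least $\underline f$ on $[f^*(x)-b,f^*(x)+b]$.

This is Assumption 2 of Ye and Madrid Padilla (2021). It allows heteroscedastic errors with arbitrarily heavy tails. We replace their other four assumptions by a single measure of variation.

**Definition 2.** Let $X'_m$ be the nearest neighbor of $X\sim P$ among $m$ further independent draws from $P$. The *nearest neighbor modulus* of a measurable function $g$, and its variation of order $\beta>0$, are
$$\omega_g(m)=\mathbb E|g(X)-g(X'_m)|,\qquad V_\beta(g)=\sup_{m\ge1}m^\beta\omega_g(m).$$

The usual classes in dimension $d$ correspond to $\beta=1/d$, even for very irregular designs.

**Proposition 3.**

*(a) Let $P$ have a Lebesgue density bounded by $p_{\max}$ on $\mathbb R^d$, $d\ge2$. Every locally integrable $g$ with finite total variation on $\mathbb R^d$ satisfies $V_{1/d}(g)\le C_d\,p_{\max}^{1-1/d}\,\mathrm{TV}(g)$.*

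*(b) Let $d>1$ be real, let $\mathcal S\subset\mathcal X$, and write $\mathcal S_r=\{x:d_{\mathcal X}(x,\mathcal S)\le r\}$. Suppose that for some $c_1,C_1>0$ and all $r\in(0,1]$:*

- *$\mathcal X$ is covered by at most $C_1r^{-d}$ sets of diameter at most $r$;*
- *$P(\mathcal S_r)\le C_1r$, and $\mathcal S_r$ is covered by at most $C_1r^{1-d}$ sets of diameter at most $c_1r/2$;*
- *$|g|\le C_1$, and $|g(x)-g(x')|\le C_1d_{\mathcal X}(x,x')$ whenever $d_{\mathcal X}(x,x')<c_1d_{\mathcal X}(x,\mathcal S)$.*

*Then $V_{1/d}(g)$ is bounded by a constant that depends only on $d$, $c_1$ and $C_1$.*

Part (a) allows unbounded functions and any support. Part (b) allows fractal supports and intersecting manifolds. It also contains the piecewise Lipschitz setting of Madrid Padilla et al. (2020), which Ye and Madrid Padilla (2021) adopt. There one takes for $\mathcal S$ the discontinuity set together with the boundary of the domain, and the covering bounds follow by comparing volumes.

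Our first result needs neither Assumption 1 nor a random design.

**Theorem 4.** *Fix any points $x_1,\dots,x_n$ in any metric space, and let $y_1,\dots,y_n$ be independent with arbitrary distributions. With probability at least $1-1/n$, every solution of (2) satisfies*
$$M(\hat\theta)\le M(g)+2J(g)+10\sqrt{\frac{\log n}{n}}\;\|\hat\theta-g\|_1\qquad\text{for all }g\in\mathbb R^n .$$

To turn this into rates, let $K_l=2^lK_0$, and let $L$ be the largest $l$ with $K_l\le n-1$. Put
$$m_l=\Big\lceil\frac{n-1}{2K_l}\Big\rceil,\qquad \Omega_n(g)=\sum_{l=0}^L2^{-l/2}\omega_g(m_l),\qquad
\psi_n(\beta)=\begin{cases}(\log n/n)^\beta,&0<\beta<1/2,\\ n^{-1/2}\log^{3/2}n,&\beta=1/2.\end{cases}$$
Since $m_l^{-1}\le C2^l\log n/n$ and $L\le\log_2n$, summing over $l$ gives
$$\Omega_n(g)\le C_\beta V_\beta(g)\,\psi_n(\beta),\qquad 0<\beta\le1/2. \tag{4}$$

**Theorem 5.** *Let $P$ be any law on any separable metric space, and let $\hat\theta$ solve (2).*

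*(i) Under Assumption 1, with $C$ depending only on $\underline fb$,*
$$\mathbb E\min\{1,\Delta_n^2(\hat\theta-\theta^*)\}\le C\Big\{\Omega_n(f^*)+\frac{\log n}{n}\Big\}.$$
*If $V_\beta(f^*)<\infty$ for some $\beta\le1/2$, the right side is $O\{\psi_n(\beta)\}$. If $f^*$ is also bounded, then $n^{-1}\|\hat\theta-\theta^*\|_2^2=O_{\mathbb P}\{\psi_n(\beta)\}$.*

*(ii) Suppose that Assumption 1 holds, $P$ is a law without atoms on a Euclidean space, and $V_\beta(f^*)<\infty$ for some $\beta>1/2$. Then the weighted version satisfies*
$$\mathbb E\min\{1,\Delta_n^2(\hat\theta-\theta^*)\}=O\{(\log n/n)^{2\beta/(2\beta+1)}\},$$
*with a constant that may depend on the ambient dimension.*

*(iii) Suppose only that the conditional $\tau$-quantile is unique for $P$-almost every $x$. Then $\mathbb ED_n^2(\hat\theta-\theta^*)\to0$.*

For the classes of Proposition 3, part (i) gives $(\log n/n)^{1/d}$ when $d>2$ and $n^{-1/2}\log^{3/2}n$ when $d=2$. The next theorem shows that $\psi_n(\beta)$ cannot be improved over a ball of $V_\beta$, even for uniform covariates and Gaussian errors.

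**Theorem 6.** *Let $0<\beta\le1/2$ and $V>0$. Let $P$ be uniform on $[0,1]$, and let $Y=f^*(X)+Z$, where $Z$ is independent of $X$ and Gaussian with variance one and $\tau$-quantile zero. There is $c=c(\beta,V)>0$ such that, for all large $n$,*
$$\inf_{\tilde\theta}\ \sup_{0\le f^*\le1,\ V_\beta(f^*)\le V}\mathbb ED_n^2(\tilde\theta-\theta^*)\ge c\,\psi_n(\beta),$$
*where the infimum is over all estimators. The same bound holds for the prediction risk $\mathbb E\min\{1,(\tilde f(X)-f^*(X))^2\}$.*

Fix $\underline f$ and $b$ small enough to admit these Gaussian errors. Over all separable spaces, covariate laws and error laws that satisfy Assumption 1 and $V_\beta(f^*)\le V$, the minimax rate is then exactly $\psi_n(\beta)$. One estimator attains it for every $\beta\le1/2$. A single $K$-NN graph does not.

**Theorem 7.** *Let $\tilde\theta_{K,\lambda}$ be the coordinatewise largest minimizer of (1).*

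*(i) Let $d\ge2$ and $\tau=1/2$, with independent standard Gaussian errors. For each large $n$ there are a density on $[0,1]^d$ bounded by $(4\sqrt d)^d$, and a function $f^*$ that is the indicator of a box, such that*
$$\inf_{1\le K<n,\ \lambda\ge0}\mathbb ED_n^2(\tilde\theta_{K,\lambda}-\theta^*)\ge c_d\,n^{-1/(d+1)}.$$

*(ii) Under Assumption 1, for any $P$, any $K_0\le K<n$ and $\lambda=41/K$,*
$$\mathbb E\min\{1,\Delta_n^2(\tilde\theta_{K,\lambda}-\theta^*)\}\le C\Big\{\omega_{f^*}\Big(\Big\lceil\frac{n-1}{2K}\Big\rceil\Big)+\frac{\log n}{K}\Big\},$$
*with $C$ depending only on $\underline fb$.*

When $V_{1/d}(f^*)$ is bounded, optimizing $K$ in (ii) gives $(\log n/n)^{1/(d+1)}$. Hence $1/(d+1)$ is the exact worst-case exponent of (1). Among the conditions that Ye and Madrid Padilla (2021) place on the covariates, the example in (i) violates only the lower bound on the density. On the same example, (2) has risk $O\{\psi_n(1/d)\}$ by Proposition 3(a).

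Our last result concerns a new pair $(X,Y)$, independent of the sample.

**Theorem 8.**

*(i) For every law of $(X,Y)$ and every Borel set $A\subset\mathcal X$, with an absolute constant $C$,*
$$\mathbb P(Y<\hat q_\tau,\,X\in A)-C\Omega_{n+1}(1_A)\ \le\ \tau P(A)\ \le\ \mathbb P(Y\le\hat q_\tau,\,X\in A)+C\Omega_{n+1}(1_A).$$

*(ii) Under Assumption 1, with $C$ depending only on $\underline f$ and $b$,*
$$\mathbb E\min\{1,(\hat q_\tau-f^*(X))^2\}\le C\Big\{\Omega_{n+1}(f^*)+\frac{\log n}{n}\Big\}.$$

Constant functions have modulus zero, so $[\hat q_{\alpha/2},\hat q_{1-\alpha/2}]$ always has coverage at least $1-\alpha$. Given $X\in A$, its coverage is at least $1-\alpha-2C\Omega_{n+1}(1_A)/P(A)$, and $A$ need not be specified in advance. For a bounded density on $\mathbb R^d$, $d\ge2$, this shortfall is of order at most $\psi_n(1/d)$ times the ratio of the perimeter of $A$ to $P(A)$. No smoothness of the conditional law of $Y$ is needed.

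**Remark 9.** Theorem 6 concerns the full ball of $V_\beta$. For the smaller classes of Proposition 3 we do not claim that the logarithms are necessary; the known lower bounds are of order $n^{-1/d}$ (Castro et al., 2005; Hu et al., 2022). We prove no lower bound for $\beta>1/2$. In Theorem 7(i), $K$ and $\lambda$ may depend on the distribution but not on the sample. The probabilities in Theorem 8 average over the training data and the randomization.

## 5. Conclusion

For the usual $K$-NN graph, the rate $n^{-1/d}$ depends on the regularity of the covariates. Adding $O(n\log n)$ random edges, chosen by rank, removes this dependence and also fixes the tuning parameter. Under Assumption 1, the resulting estimator is minimax for every order of variation $\beta\le1/2$, with constants that do not depend on the space or the design. Its prediction intervals have valid marginal coverage for every distribution. We have not optimized the numerical constants or run experiments.

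## Appendix A. General Lemmas

Write $\xi_i^t=1\{y_i\le t\}-F_i(t)$. A *graph penalty* is a function $T(\theta)=\sum_{i<j}c_{ij}|\theta_i-\theta_j|$ with $c_{ij}=c_{ji}\ge0$. It satisfies the coarea formula $T(\theta)=\int T(1\{\theta>t\})\,dt$.

A vector $\hat\theta$ minimizes $\mathcal L+T$ if and only if there are $\sigma_{ij}=-\sigma_{ji}\in[-1,1]$, equal to $1$ when $\hat\theta_i>\hat\theta_j$, such that
$$s_i:=\sum_jc_{ij}\sigma_{ij}\in[\tau-1,\tau],\qquad s_i=\tau\ \text{ if }y_i>\hat\theta_i,\qquad s_i=\tau-1\ \text{ if }y_i<\hat\theta_i. \tag{5}$$

We also use the cone argument of Stone (1977): for distinct points in $\mathbb R^d$, all degrees of $G_K$ are at most $\gamma_dK$, where $\gamma_d$ depends only on $d$. Lemmas 10 and 11 are conditional on the covariates and marks.

**Lemma 10.** *Let $\Gamma_0,\dots,\Gamma_\ell$ be any simple graphs on $\{1,\dots,n\}$, with incidence matrices $B_l$. Suppose that every degree in $\Gamma_l$ is at least $k_l$, where $k_l\ge K_l$. With probability at least $1-4n^{-2}\log_2n$, for all $t\in\mathbb R$ and $v\in\mathbb R^n$,*
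$$|\langle\xi^t,v\rangle|\le12\sum_{l=0}^{\ell}\frac{2^{-l/2}}{k_l}\|B_lv\|_1+2^{-\ell/2}\|v\|_1 .$$

*Proof.* Let $R_l=(I+6k_l^{-1}B_l^\top B_l)^{-1}$. As the resolvent of a graph Laplacian, $R_l$ is symmetric and nonnegative, with row sums one.

*Step 1: contraction of excess mass.* For a probability vector $h$, put $e_a(h)=\sum_j(h_j-a)_+$. Jensen's inequality gives $e_a(R_lh)\le e_a(h)$ for every $a\ge0$. We claim that
$$e_a(R_lh)\le e_a(h)/4\qquad\text{if }a\ge2/k_l. \tag{6}$$
Let $u=R_lh$ and $A=\{i:u_i>a\}$. Then $|A|\le k_l/2$, so each $i\in A$ has at least $k_l/2$ neighbors outside $A$. Sum the identity $h=u+6k_l^{-1}B_l^\top B_lu$ over $A$. Edges inside $A$ cancel, and we obtain
$$e_a(h)\ge\sum_{i\in A}(h_i-a)=e_a(u)+\frac6{k_l}\sum_{i\in A}\ \sum_{j\notin A,\ j\sim i}(u_i-u_j)\ge4e_a(u).$$

*Step 2: rows of the product.* Let $h$ be a row of $R_l\cdots R_0$. By symmetry, $h$ is obtained by applying $R_l,R_{l-1},\dots,R_0$, in this order, to a coordinate vector. Put $a_j=2/K_j$. For $a\ge a_j$, inequality (6) applies to each of $R_l,\dots,R_j$. Hence
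$$e_a(h)\le4^{-(l-j+1)}\qquad(a\ge a_j,\ 0\le j\le l).$$
Split $h=h'+h''$ with $h'=\min(h,a_0)$ coordinatewise. Then $\|h''\|_1\le4^{-l-1}$. Since $a_{j-1}-a_j=a_j$,
$$\|h'\|_2^2\le2\int_0^{a_0}e_a(h)\,da\le2\Big(a_l+\sum_{j=1}^la_j4^{-(l-j+1)}\Big)\le3a_l=\frac6{K_l}.$$

*Step 3: concentration.* For fixed $t$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle h',\xi^t\rangle|>2^{-l/2}/2\big)\le2e^{-K_0/12}\le2n^{-4}.$$
The same holds for the left limit at $t$. For $1\le k<n$, let $t_k$ be the least $t$ with $\sum_jh'_jF_j(t)\ge k\|h'\|_1/n$. By monotonicity, $\sup_t|\langle h',\xi^t\rangle|$ exceeds the maximum over the $t_k$ and their left limits by at most $1/n$. Take a union bound over these $2(n-1)$ values, the $n$ rows, and the $\ell+1\le\log_2n$ scales. With the stated probability, for all $l$ and $t$,
$$\|R_l\cdots R_0\xi^t\|_\infty\le2^{-l/2}/2+n^{-1}+4^{-l-1}\le2^{-l/2}.$$

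*Step 4: telescoping.* Put $u^{(-1)}=\xi^t$ and $u^{(l)}=R_lu^{(l-1)}$. Then $u^{(l-1)}-u^{(l)}=6k_l^{-1}B_l^\top B_lu^{(l)}$, so
$$\langle\xi^t,v\rangle=\sum_{l=0}^\ell\frac6{k_l}\langle B_lu^{(l)},B_lv\rangle+\langle u^{(\ell)},v\rangle .$$
The lemma follows from Step 3 and $\|B_lu^{(l)}\|_\infty\le2\|u^{(l)}\|_\infty$. $\square$

**Lemma 11.** *With probability at least $1-2n^{-2}$,*
$$\sum_{i<j}w_{ij}|v_i-v_j|\ge\frac12\sum_{i<j}p_{ij}|v_i-v_j|\qquad\text{for all }v\in\mathbb R^n.$$

*Proof.* Only the sampled version needs proof. By the coarea formula it suffices to take $v=1_A$ with $1\le a=|A|\le n/2$.

Every such cut has $p$-weight at least $K_0$. If $a\le K_0$, each point of $A$ has at least $K_0-a+1$ of its $K_0$ nearest neighbors outside $A$, and $a(K_0-a+1)\ge K_0$. If $a>K_0$, each has at least $a$ of its $2a-1$ nearest neighbors outside $A$, and $a^2(K_0/2a)^{3/2}\ge K_0$.

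A weighted graph on $n$ vertices with minimum cut $c>0$ has at most $n^{2k}$ cuts of weight at most $kc$, for each integer $k\ge1$ (Karger and Stein, 1996). So at most $n^{2(k+1)}\le n^{4k}$ cuts have $p$-weight in $[kK_0,(k+1)K_0)$. By Chernoff's bound, each retains less than half of its expected weight with probability at most $e^{-kK_0/8}\le n^{-6k}$. Finally, $\sum_{k\ge1}n^{-2k}\le2n^{-2}$. $\square$

**Lemma 12.** *Let $g$ be measurable and $\mathbf g=(g(x_i))_{i\le n}$. For $1\le K<n$,*
$$\mathbb E\|\nabla_K\mathbf g\|_1\le4nK\,\omega_g\big(\lceil(n-1)/(2K)\rceil\big).$$
*Moreover, $\mathbb EJ(\mathbf g)\le Cn\Omega_n(g)$ for an absolute constant $C$. For $\ell\le L$, the pairs with $r_{ij}\le K_\ell$ contribute at most $Cn\sum_{l\le\ell}2^{-l/2}\omega_g(m_l)$ to $\mathbb EJ(\mathbf g)$.*

*Proof.* Put $N=n-1$ and $m=\lceil N/(2K)\rceil$. Fix $i$, and choose $m$ of the other points uniformly without replacement. The point of rank $r\le K$ is the nearest chosen point with probability at least
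$$\frac mN\Big(1-(r-1)\frac{m-1}{N-1}\Big)\ge\frac1{4K}.$$
Hence $\mathbb E\sum_{j:r_i(j)\le K}|g(x_i)-g(x_j)|\le4K\omega_g(m)$. Summing over $i$ proves the first claim.

Let $l\le L+1$ be the least index with $r_{ij}\le K_l$. Then $p_{ij}\le2^{3/2}2^{-3l/2}$. Also $1/\log n\le49/K_0$. The other claims follow by applying the first with $K=\min(K_l,n-1)$ and summing over $l$. The term $l=L+1$ is absorbed by the term $l=L$, because $m_L=1$. $\square$

**Lemma 13.** *Let $T=T'+T''$ be graph penalties with $T''(v)\le\eta\|v\|_1$ for all $v$. Suppose that*
$$|\langle\xi^t,v\rangle|\le T(v)+\epsilon\|v\|_1\qquad\text{for all }t,v. \tag{7}$$
*Put $\bar\epsilon=\epsilon+2\eta$. Every minimizer $\hat\theta$ of $\mathcal L+T$ satisfies*
$$M(\hat\theta)\le M(g)+2T'(g)+\bar\epsilon\|\hat\theta-g\|_1\qquad\text{for all }g. \tag{8}$$
*If Assumption 1 holds, $c_0=\underline fb/2$ and $\bar\epsilon\le c_0/2$, then also*
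$$\Delta_n^2(\hat\theta-\theta^*)\le\frac{4T'(\theta^*)}{c_0n}+\frac{\bar\epsilon^2}{c_0^2},\qquad\|\hat\theta\|_\infty\le\|\theta^*\|_\infty+b. \tag{9}$$

*Proof.* Let $v^t=1\{\hat\theta>t\}-1\{g>t\}$, so that $\int\|v^t\|_1dt=\|\hat\theta-g\|_1$. The derivative of $t\mapsto\rho_\tau(y-t)$ is $1\{y\le t\}-\tau$ almost everywhere. Therefore
$$\mathcal L(\hat\theta)-\mathcal L(g)=M(\hat\theta)-M(g)+\int\langle\xi^t,v^t\rangle\,dt .$$
Optimality and (7) give
$$M(\hat\theta)-M(g)\le\Big[T(g)-T(\hat\theta)+\int T(v^t)\,dt\Big]+\epsilon\|\hat\theta-g\|_1. \tag{10}$$
By the coarea formula, $\int T'(v^t)dt\le T'(\hat\theta)+T'(g)$. So $T'$ contributes at most $2T'(g)$ to the bracket. The contribution of $T''$ is at most $2\eta\|\hat\theta-g\|_1$. This proves (8).

Under Assumption 1, $|F_i(t)-\tau|\ge\underline f\min\{|t-\theta_i^*|,b\}$. Integration gives $M(\theta)\ge c_0n\Delta_n^2(\theta-\theta^*)$. For $\bar\epsilon\le c_0/2$ and real $z$,
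$$\bar\epsilon|z|\le\frac{c_0}2\min\{|z|,z^2\}+\frac{\bar\epsilon^2}{2c_0}.$$
Taking $g=\theta^*$ in (8) now gives the first part of (9).

For the second part, take $g=\min(\hat\theta,\|\theta^*\|_\infty+b)$ coordinatewise. The bracket in (10) vanishes by the coarea formula. The left side is at least $\underline fb\|\hat\theta-g\|_1$, and $\epsilon<\underline fb$. Hence $\hat\theta=g$. The bound from below is symmetric. $\square$

## Appendix B. Theorems 4 and 5

### B.1 Proof of Theorem 4

Apply Lemma 10 with $\Gamma_l=G_{K_l}$, $k_l=K_l$ and $\ell=L$. The coefficient of $|v_i-v_j|$ in its bound is
$$\frac{12}{K_0}\sum_{l\le L:\ K_l\ge r_{ij}}2^{-3l/2}\le\frac{12\,p_{ij}}{K_0(1-2^{-3/2})}\le\frac{p_{ij}}{2\log n}.$$
Together with Lemma 11, this shows that (7) holds with $T=J$ and
$$\epsilon=2^{-L/2}\le(2K_0/n)^{1/2}\le10\sqrt{\log n/n}.$$
The failure probability is at most $(4\log_2n+2)/n^2\le1/n$. The theorem is (8) with $T''=0$. $\square$

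### B.2 Proof of Theorem 5

(i) Take $\epsilon$ as in B.1. If $\epsilon>c_0/2$, the bound in expectation is trivial for large $C$. Otherwise apply (9) with $T'=J$ on the event of B.1, take expectations, and use Lemma 12. The complementary event contributes at most $1/n$. The rate follows from (4).

On the same event, (9) gives $\|\hat\theta-\theta^*\|_\infty\le2\|f^*\|_\infty+1$. The mean squared error is then at most $(2\|f^*\|_\infty+1)\Delta_n^2(\hat\theta-\theta^*)$, and Markov's inequality proves the last claim.

(ii) For $\ell\le L$, let $T'$ be the part of $J$ with $r_{ij}\le K_\ell$, and let $T''$ be the rest. The covariates are almost surely distinct. Stone's bound gives, for each $i$,
$$\frac1{\log n}\sum_{j:\ r_{ij}>K_\ell}p_{ij}\le\frac C{K_0}\sum_{l\ge\ell}K_{l+1}2^{-3l/2}\le C2^{-\ell/2}.$$
So Lemma 13 applies with $\bar\epsilon\le C2^{-\ell/2}$. As in (i), the risk is at most
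$$C\Big\{\sum_{l\le\ell}2^{-l/2}\omega_{f^*}(m_l)+2^{-\ell}\Big\}\le C\Big\{2^{\ell(\beta-1/2)}(\log n/n)^\beta+2^{-\ell}\Big\}.$$
Choose $2^{-\ell}\asymp(\log n/n)^{2\beta/(2\beta+1)}$, which is admissible for large $n$.

(iii) Condition (5) depends only on the ordering of the coordinates of $y$ and $\hat\theta$. Thus $\arctan\hat\theta$ solves (2) for the responses $\arctan y_i$. Let $\bar M$ be its excess check loss for these responses, so that $0\le\bar M\le\pi n$. For bounded Lipschitz $g$, Theorem 4 and Lemma 12 give
$$\mathbb E\bar M/n\le\mathbb E|g(X)-\arctan f^*(X)|+C\Omega_n(g)+o(1).$$
In a separable space, $d_{\mathcal X}(X,X'_m)\to0$ almost surely (Cover and Hart, 1967). Hence $\omega_g(m)\to0$, and $\Omega_n(g)\to0$ by dominated convergence. Bounded Lipschitz functions are dense in $L^1(P)$, so $\mathbb E\bar M/n\to0$.

Fix $\eta>0$. By uniqueness of the quantile, there is a function $\kappa$, positive $P$-almost everywhere, such that the $i$-th term of $\bar M$ is at least $\kappa(x_i)$ whenever $|\hat\theta_i-\theta_i^*|>\eta$. The expected fraction of such $i$ is at most $P(\kappa<a)+\mathbb E\bar M/(na)$ for any $a>0$. Let $n\to\infty$, then $a\to0$, then $\eta\to0$. $\square$

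## Appendix C. Theorem 6

*Construction.* Put $\gamma=\beta/4$ and $Q=\lceil n^\gamma\rceil$. For $0\le l\le\gamma\log_2n$, put
$$h_l=K_l/n,\qquad a_l=\frac{\sqrt\gamma}{20}\,2^{-l/2},\qquad N_l=\lfloor\kappa\,2^{l/2}h_l^{\beta-1}\rfloor,$$
where $\kappa>0$ is chosen below. For each $l$, take $N_l$ blocks, each made of $Q$ intervals of length $h_l$. Their total length is $O(n^{2\gamma}h_0^\beta)=o(1)$, so all the intervals fit disjointly in $[0,1]$. In each block select one interval, uniformly and independently. Let $f^*$ equal $a_l$ on the selected intervals of scale $l$, and zero elsewhere.

*Membership in the class.* For an interval $I$ of length $h$, we have $\omega_{1_I}(m)\le4\min\{h,1/m\}$. To see this, consider $m+1$ independent uniform points. Each is the nearest neighbor of at most two others, so $\mathbb P(X'_m\in I)\le2h$ by exchangeability. Also, each endpoint of $I$ separates at most two of the points from their nearest neighbors. By the triangle inequality,
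$$\omega_{f^*}(m)\le4\kappa\sum_l\min\{h_l^\beta,\ h_l^{\beta-1}/m\}\le C_\beta\,\kappa\,m^{-\beta},$$
because the terms decay geometrically on both sides of $h_l=1/m$. Take $\kappa=V/C_\beta$.

*Testing.* By Chernoff's bound, with probability at least $1/2$ every interval of every scale $l$ contains between $K_l/2$ and $2K_l$ covariates. Condition on such a design, and on the selections outside one block of scale $l$.

Any two of the $Q$ remaining mean vectors have squared distance at least $a_l^2K_l$. Their Kullback–Leibler divergence is at most $2a_l^2K_l\le\frac14\log Q$. By Fano's inequality, for large $n$ every decoder errs with probability at least $1/2$.

We may clip $\tilde\theta$ to $[0,1]^n$, after which $D_n^2$ is the mean squared error. Decoding by minimum distance shows that the expected sum of squared errors in the block is at least $a_l^2K_l/8$. Summing over blocks, the Bayes risk is at least
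$$\frac1{16}\sum_lN_la_l^2h_l\ge c\sum_{0\le l\le\gamma\log_2n}2^{-l/2}h_l^\beta\ge c\,\psi_n(\beta).$$

Finally, a predictor based on $n$ observations gives an estimator for $n+1$ observations with the same risk, by leaving out each observation in turn. This proves the claim about prediction. $\square$

## Appendix D. Theorem 7

The objective (1) is coercive and submodular. Its set of minimizers is therefore compact and closed under coordinatewise maxima, so $\tilde\theta=\tilde\theta_{K,\lambda}$ exists.

### D.1 Proof of Part (i)

Let $h=1/\lceil n^{1/(d+1)}\rceil$ and $\nu=nh^d$, so that $\nu\asymp1/h$. Divide $[0,1]^d$ into cells of side $h$. In each cell take the concentric cube of side $h/(4\sqrt d)$, and call it a cluster. Clusters have diameter $h/4$ and lie at least $3h/4$ apart. Let $P$ be uniform on their union.

Let $f^*$ be the indicator of the box
$$\{x\in[0,1]^d:\ |x^{(1)}-h/2|\le\kappa h/(8\sqrt d)\},$$
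where $\kappa\in(0,1)$ depends only on $d$ and is chosen below. The box contains a fraction $\kappa$ of each cluster in the first layer of cells, and misses the other clusters.

With probability tending to one, every cluster holds between $\nu/2$ and $2\nu$ points, and every cluster in the first layer holds between $\kappa\nu/2$ and $2\kappa\nu$ points of the box. Condition on such a design, with distinct points. Write $\gamma=\gamma_d\ge1$. All bounds below are uniform in $K$ and $\lambda$.

*Case 1: $K\le\nu/4$.* No edge joins two clusters, so (1) separates. Consider a cluster outside the first layer with $N\le2\nu$ points, and put $a=N^{-1/2}$. Adding $a$ to its responses adds $a$ to its fitted values. It also changes the joint law of the responses by less than $1/2$ in total variation. Hence, for each $i$ in the cluster,
$$\mathbb P(|\tilde\theta_i|\ge a/2)\ge\mathbb P(|\tilde\theta_i+a|<a/2)\ge\mathbb P(|\tilde\theta_i|<a/2)-\tfrac12 .$$
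So $\mathbb P(|\tilde\theta_i|\ge a/2)\ge1/4$, and $\mathbb E\min\{1,\tilde\theta_i^2\}\ge1/(32\nu)$. There are at least $n/4$ such indices, all with $\theta_i^*=0$. The risk is therefore at least $c/\nu$.

*Case 2: $\lambda K<1/(2\gamma)$.* In (5), $|s_i|\le\lambda\gamma K<1/2$. This forces $\tilde\theta=y$, and the risk is a positive constant.

*Case 3: $K>\nu/4$ and $\lambda K\ge1/(2\gamma)$.* Let $S=\{i:\theta_i^*=1\}$, so that $|S|\ge\kappa nh/2$. For $i\in S$, consider the closed ball centered at $x_i$ that passes through its $K$-th neighbor. Suppose that it contains $k$ whole cells. Comparing volumes shows that it meets at most $C_d(k+1)$ cells.

We have $k\nu/2\le K+1$ and $\nu<4K$, so $(k+1)\nu\le8K$. The ball thus holds at most $16\kappa C_dK$ points of $S$. Choose $\kappa$ to make this at most $K/2$. Then at least $|S|K/2$ edges leave $S$.

Put $\eta=1/(20\gamma)$, and call $i$ bad if $|\tilde\theta_i-\theta_i^*|>\eta$. Suppose that at most $\eta|S|$ indices are bad. An edge from $i\in S$ to $j\notin S$ with no bad endpoint has $\sigma_{ij}=1$. At most $\gamma K\eta|S|$ edges have a bad endpoint. Summing (5) over $S$ gives
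$$\sum_{i\in S}s_i\ge\lambda K|S|\big(\tfrac12-2\gamma\eta\big)\ge4\eta|S| .$$
On the other hand, $s_i\le1\{y_i\ge\tilde\theta_i\}-1/2$. So, with probability tending to one,
$$\sum_{i\in S}s_i\le\eta|S|+\sum_{i\in S}\big(1\{y_i-\theta_i^*\ge-\eta\}-\tfrac12\big)\le2\eta|S| .$$
These bounds contradict each other. With probability tending to one, more than $\eta|S|$ indices are therefore bad, and $D_n^2\ge\eta^3|S|/n\ge ch$.

In all three cases the risk is at least $c_dn^{-1/(d+1)}$. $\square$

### D.2 Proof of Part (ii)

Apply Lemma 10 with $\Gamma_l=G_K$, $k_l=K$ and $\ell=\lfloor\log_2(K/K_0)\rfloor$. Since $12\sum_{l\ge0}2^{-l/2}<41$, condition (7) holds with $T(v)=41\|\nabla_Kv\|_1/K$ and $\epsilon=(2K_0/K)^{1/2}$. Conclude as in Theorem 5(i), using (9) and the first claim of Lemma 12. $\square$

## Appendix E. Theorem 8

Put $(x_{n+1},y_{n+1})=(X,Y)$, and solve (2) with all $n+1$ observations and the penalty $J^+$. Let $\theta^+$ be the solution of least Euclidean norm. Let $s$ be the vector of least norm that satisfies (5) for it. These choices commute with relabeling, so the tuples $(x_i,y_i,\theta_i^+,s_i)$ are exchangeable. They are independent of $U$.

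Write $a=\theta^+_{n+1}$. By (5), the objective that defines $\Phi$ has the subgradient $(0,\dots,0,s_{n+1})$ at $\theta^+$. Hence $s_{n+1}\in\partial\Phi(a)$.

If $s_{n+1}<U$, then $a\le\hat q_\tau$ by (3), and $Y\le a$ because $s_{n+1}<\tau$. If $s_{n+1}>U$, then $\hat q_\tau\le a$ by convexity, and $Y\ge a$ because $s_{n+1}>\tau-1$. Thus
$$s_{n+1}<U\ \Rightarrow\ Y\le a\le\hat q_\tau,\qquad\quad s_{n+1}>U\ \Rightarrow\ \hat q_\tau\le a\le Y. \tag{11}$$

(i) Given everything except $U$, the event $s_{n+1}<U$ has probability $\tau-s_{n+1}$. By (11),
$$\mathbb P(Y<\hat q_\tau,X\in A)\le\tau P(A)-\mathbb E[1_A(X)s_{n+1}]\le\mathbb P(Y\le\hat q_\tau,X\in A).$$
Condition (5) implies $|\langle s,v\rangle|\le J^+(v)$ for all $v$. Take $v_i=1_A(x_i)$. Exchangeability and Lemma 12 give
$$|\mathbb E[1_A(X)s_{n+1}]|=\frac{|\mathbb E\langle s,v\rangle|}{n+1}\le C\Omega_{n+1}(1_A).$$

(ii) By (11), $a$ lies between $Y$ and $\hat q_\tau$ almost surely. Given $X$, the variables $Y$ and $\hat q_\tau$ are independent. So, given $(X,\hat q_\tau)$, with probability at least $\underline fb/2$ the response lies on the same side of $f^*(X)$ as $\hat q_\tau$, at distance at least $b/2$. In that case $|a-f^*(X)|\ge\min\{|\hat q_\tau-f^*(X)|,b/2\}$. Therefore
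$$\frac{\underline fb^3}{8}\,\mathbb E\min\{1,(\hat q_\tau-f^*(X))^2\}\le\mathbb E\min\{1,(a-f^*(X))^2\}=\mathbb ED_{n+1}^2(\theta^+-\theta^*).$$
Theorem 5(i), applied to the $n+1$ observations, completes the proof. $\square$

## Appendix F. Proposition 3

Take $m+1$ independent points from $P$, and let $x_{\pi(i)}$ be the nearest neighbor of $x_i$. By exchangeability,
$$(m+1)\,\omega_g(m)=\mathbb E\sum_i|g(x_i)-g(x_{\pi(i)})|.$$

(a) Mollification does not increase total variation and converges almost everywhere. By Fatou's lemma we may assume that $g$ is smooth.

For a ball $B$ and $x\in\bar B$, the value $g(x)$ differs from the average of $g$ over $B$ by at most $C_d\int_B|x-z|^{1-d}|\nabla g(z)|\,dz$ (Gilbarg and Trudinger, 2001, Lemma 7.16). Apply this at both ends of the segment from $x_i$ to $x_{\pi(i)}$, taking for $B_i$ the open ball with that segment as a diameter. With $D(z)=\min_j|x_j-z|$, we get
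$$|g(x_i)-g(x_{\pi(i)})|\le C_d\int_{B_i}D(z)^{1-d}|\nabla g(z)|\,dz .$$
If $z\in B_i\cap B_j$ with $i\ne j$, then $|z-x_i|$ and $|z-x_j|$ are both less than $|x_i-x_j|$. So $x_i$ and $x_j$ subtend an angle above $60^\circ$ at $z$. Each $z$ therefore lies in at most $C_d$ of the balls.

Finally, $\mathbb P(D(z)\le r)\le C_d(m+1)p_{\max}r^d$. Integrating this bound gives $\mathbb ED(z)^{1-d}\le C_d\{(m+1)p_{\max}\}^{1-1/d}$. Sum over $i$, take expectations and divide by $m+1$.

(b) We use a covering argument in the manner of Kulkarni and Posner (1995). Let $R=d_{\mathcal X}(X,X'_m)$. A set of diameter at most $r$ contains at most one sample point whose nearest neighbor is farther than $r$. Hence $\mathbb P(X\in E,R>r)\le N/(m+1)$ whenever $E$ is covered by $N$ such sets.

With $r_0=m^{-1/d}$, the first covering condition gives
$$\mathbb E\min(1,R)\le r_0+\frac{C_1}m\int_{r_0}^1r^{-d}\,dr\le Cr_0 .$$
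Next split according to $r/2<d_{\mathcal X}(X,\mathcal S)\le r$, for dyadic $r\in(r_0,1]$. The conditions on $\mathcal S_r$ give
$$\mathbb P\big(X\in\mathcal S_1,\ R\ge c_1d_{\mathcal X}(X,\mathcal S)\big)\le C_1r_0+\frac{C_1}m\sum_rr^{1-d}\le Cr_0 .$$
Outside this event, either the Lipschitz bound applies or $R>c_1$. In both cases $|g(X)-g(X'_m)|\le C\min(1,R)$. Since $g$ is bounded, $\omega_g(m)\le Cm^{-1/d}$. $\square$
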